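# THE ASSOCIATIVE MEMORY CAPACITY OF A TRANSFORMER IS ITS SIZE IN BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer with $P$ weights of $b$ bits each can hold at most $bP$ bits. Existing constructions miss this bound by constant or logarithmic factors, and trained models hold only a few bits per weight. We prove that the bound is attained asymptotically as the depth and the number of heads grow. A causal softmax Transformer with $b$-bit integer weights and a vocabulary of size $N$ can assign arbitrary next tokens to any $(1-o(1))\,bP/\log_2N$ distinct prompts. The embeddings are fixed before the data are seen, and the weights are found in randomized polynomial time. The result holds with or without feed-forward blocks, so a query, key, value or output weight stores asymptotically as much as a feed-forward weight. The proof turns almost all entries of the weight matrices into a random-access memory that the network reads during its forward pass. Above capacity, the same architecture attains Shannon's rate-distortion function.

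## 1 INTRODUCTION

An attention head uses its query and key matrices to choose where to read, and its value and output matrices to choose what to write (Elhage et al., 2021). All four can also hold facts about the training set. How much of the space they occupy is usable as memory?

Counting gives a ceiling of one stored bit per weight bit, but an architecture need not reach it. A perceptron with binary weights stays a constant factor below it (Kim & Roche, 1998), at a predicted value of about $0.83$ (Krauth & Mézard, 1989). For trained Transformers, Allen-Zhu & Li (2025) measure about 2 bits per parameter, also with 8-bit weights. Morris et al. (2025) measure about 3.6 bits and find little gain from doubling the precision. These measurements do not separate the limits of training from those of the architecture.

Anonymous (2026) asks what attention stores without a feed-forward block, and shows that one head of dimension $d_h$ holds $\Omega(d_h^2/\log d_h)$ associations. That construction uses real weights and receives an independent random vector at every position of every stored sequence. It leaves open both matching upper bounds and the case of several heads and layers.

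We determine the capacity of the multi-head, multi-layer architecture on token inputs, including its leading constant. There are several reasons to expect a loss. The four matrices of a head act only through two products. Queries and keys affect the output only through a softmax. The prompts may also contain far more bits than their labels, so the network cannot afford to record which prompts it stores. Nevertheless, we show:

- Any $T$ distinct prompts with any labels can be memorized when $T\log_2N\le(1-\eta)bP$ (Theorem 3). For polynomially related sizes, $\eta=O(1/L+d^{-\Omega(1)})$, where $L$ is the depth and $d$ the width. The leading constant $1$ is optimal.
- This holds for attention alone, for every head dimension $d_h\ge2$, and already for ternary weights.
- For random labels, the least attainable average loss converges to the least loss attainable by any memory of $bP$ bits (Theorem 4).

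To our knowledge, this is the first worst-case memorization theorem for Transformers that meets the counting bound to leading order.

## 2 Related Work

**Capacity of attention and Transformers.** Mahdavi et al. (2024) and Dana et al. (2024) give lower bounds for one attention layer that are linear in the total head dimension. Nichani et al. (2025) store structured facts with a parameter count that is optimal up to logarithmic factors. Kim et al. (2023) and Kajitsuka & Sato (2025) treat arbitrary separated data. Following Vardi et al. (2022), they keep the labels in feed-forward weights, and their bit counts are optimal up to logarithmic factors. Table 1 compares the closest results with ours.

**Sharp constants in other models.** The nearest precedent is Harel et al. (2024), who memorize binary labels in binary threshold networks with an asymptotically optimal number of weights. Their construction chooses the layer widths. Here the architecture is prescribed, so nearly every entry of every kind of matrix must be made readable.

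**Hashing and circuit toolkit.** We encode labels by the random linear systems used in succinct retrieval structures (Dietzfelbinger & Pagh, 2008; Porat, 2009), after a polynomial fingerprint in the style of Karp & Rabin (1987). Heads that act as neurons appear in Huben & Morris (2023), position lookup by quadratic scores in Barceló et al. (2024), and digit extraction in Bartlett et al. (2019). The new ingredient is the storage layer of Section 5, in which the same head dimensions control attention and carry data.

## 3 Preliminaries

Logarithms are in base 2. We write $e_a$ for a standard basis vector and $\sigma(u)=1/(1+e^{-u})$.

A *threshold circuit* has gates $\mathbf 1[\sum_i c_iy_i>\tau]$, with $c_i\in\{0,\pm1\}$ and $\tau\in\mathbb Z+\frac12$. Its size counts inputs and gates. Sums and products of $k$ integers of $k$ bits, comparison, and division with remainder have threshold circuits of constant depth and size $k^{O(1)}$, constructible in polynomial time (Chandra et al., 1984; Hesse et al., 2002). Consequently, so do modular polynomial evaluation and change of radix.

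A uniformly random polynomial of degree less than $k$ over $\mathbb F_p$ has uniform, $k$-wise independent values. If $X$ is a sum of $k$-wise independent variables in $[0,1]$, with $k\ge4$ even, then (Bellare & Rompel, 1994)

$$\Pr(|X-\mathbb EX|\ge a)\le 8\left(\frac{k\,\mathbb EX+k^2}{a^2}\right)^{k/2}.\tag{1}$$

## 4 Problem Formulation

**Stored Sequences:** A prompt is a string $x=(x_1,\dots,x_n)$ over $[N]=\{1,\dots,N\}$, where $N\ge2$ and $1\le n\le S$. A start symbol $x_0$ precedes it. A dataset consists of distinct prompts $x^1,\dots,x^T$ and labels $y_1,\dots,y_T\in[N]$. Prompts may be prefixes of one another.

**Architecture:** There are $L$ layers, each with $H$ heads of dimension $d_h\ge2$ and $F\ge0$ feed-forward neurons. The width is $d=Hd_h$. Position $s$ starts with $z_s=\mathrm{emb}(x_s)+\mathrm{pos}_s\in\mathbb R^d$. Each layer applies

$$z_n\leftarrow z_n+\sum_{h=1}^HW_O^h\sum_{s=0}^n\alpha^h_{ns}W_V^hz_s,\qquad \alpha^h_{ns}\propto\exp\langle W_Q^hz_n,W_K^hz_s\rangle,$$

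at all positions, followed by $z_n\leftarrow z_n+W_2\,\mathrm{ReLU}(W_1z_n)$. The case $F=0$ is the attention-only model. The usual score factor $d_h^{-1/2}$ can be absorbed by scaling the embeddings.

**Weights:** All $P=L(4d^2+2dF)$ weights lie in a set $\mathcal W$ of $q$ consecutive integers that contains $0$ and $\pm1$. We put

$$b=\log q,\qquad \nu=\big\lceil\log\big(dqLSN(F+1)\big)\big\rceil .$$

**Decoding Criterion:** The output is $\arg\max_{y\in[N]}\langle u_y,z_n\rangle$ at the last position, with a fixed rule for ties. The embeddings, including the vectors $u_y$, are real and do not depend on the dataset. The network *memorizes* the dataset if it outputs $y_t$ on $x^t$ for every $t$.

## 5 Our Approach

We divide almost all weights into *pages* of $m$ entries, where $\nu\le m\le\sqrt H$. The first few layers hash the prompt to a page address. The intervening *storage layers* return that page, and the last few layers decode a label from it. We use the scales

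$$B=2^{4\nu},\qquad \epsilon=B^{-13},\qquad M=B^{15}.$$

**Residual Layout:** Set aside $\lfloor\sqrt H\rfloor$ *control* coordinates. Cut the rest into *lines* of $m$ coordinates, discarding fewer than $m$. The $i$-th coordinates of the lines form *lane* $i$.

Reserve $16d_h$ lines as scratch space, and four *ports* of $d_h$ lines each. Within a lane, the ports are vectors $\pi_Q,\pi_K,\pi_V,\pi_O\in\mathbb R^{d_h}$. The remaining lines form the *main block* $\mu\in\mathbb R^D$, where

$$D\ge d-\sqrt H-21md_h\ge(1-22/\sqrt H)\,d .$$

**Groups:** A storage layer has $G=\lfloor H/m\rfloor$ groups of heads and $\lfloor F/m\rfloor$ groups of neurons. Each group has one member per lane. Leftover heads and neurons have zero weights.

Give every group in the network a distinct $\nu$-bit name. Each position selects one group by holding the bits of its name and their complements, multiplied by $B^2$, in control coordinates. For a given group, let $\lambda$ be $-B^2$ times the Hamming distance from its name to the selected name. This is a linear form in $z$ with coefficients in $\{0,-1\}$.

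**Storage Heads:** A head has four arbitrary tables $A_Q,A_K,A_V,A_O\in\mathcal W^{d_h\times D}$. Using the ports of its lane, it computes

$$W_Qz=A_Q\mu+\pi_Q+\lambda e_2,\qquad W_Kz=A_K\mu+\pi_K,\qquad W_Vz=A_V\mu+\pi_V .\tag{2}$$

Given a head output $v$, the matrix $W_O$ adds $A_O^\top v$ to $\mu$ and $v$ to $\pi_O$.

**Storage Neurons:** A neuron has two arbitrary tables $A_V,A_O\in\mathcal W^{1\times D}$. It computes $v=\mathrm{ReLU}(A_V\mu+\pi_{V,1}+\lambda)$, then adds $A_O^\top v$ to $\mu$ and $v$ to $\pi_{O,1}$.

**Pages:** An *input page* consists of the entries $A_X[a,j]$ of the $m$ members of one group, for fixed $X\in\{Q,K,V\}$, $a$ and $j$. An *output page* consists of the entries $A_O[a,j]$ of one member, with $a$ fixed and $j$ ranging over one line. These pages partition the tables.

### 5.1 Objective

We must read any chosen page while all other pages contain arbitrary values. This must work at all positions simultaneously. To keep the leading constant at fixed $d_h$, we cannot reserve even one head dimension for control.

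### 5.2 Attention Retrieval

Before the storage layers, each position $n\ge1$ writes a *probe* into its main block and ports. Every probe has, in every lane,

$$(\pi_{Q,1},\pi_{Q,2})=(B^2,-B^3n),\qquad(\pi_{K,1},\pi_{K,2})=(B^5n^2,B^4n).\tag{3}$$

Entries not specified here or below are zero. By (2), the score that position $n$ assigns to position $s$ has leading part

$$B^7s(s-n)+\lambda B^4s.\tag{4}$$

We will have $z_0=0$. Appendix A.4 shows that unselected heads attend to position $0$ and unselected neurons are off. Selected heads divide their attention between positions $0$ and $n$. The remaining attention mass is exponentially small. We omit it here and bound its effect in Appendix B.

**Reading an Input Page:** Take $\mu=2\epsilon e_j$ and $\pi_V=2e_a$ in every lane. If $a\ge3$, also put $\pi_{K,a}=B$ when $X=Q$, or $\pi_{Q,a}=B$ when $X=K$.

For a selected head, let $Q,K,V$ be the $j$-th columns of $A_Q,A_K,A_V$. Since $\langle\pi_Q,\pi_K\rangle=0$, its score at $s=n$ is

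$$\gamma=2\epsilon\big(\langle\pi_K,Q\rangle+\langle\pi_Q,K\rangle\big)+4\epsilon^2\langle Q,K\rangle,\qquad|\gamma|\le3\epsilon B^6 .$$

Using $2\sigma(\gamma)=1+\gamma/2+O(\gamma^2)$, we find that the head writes

$$\pi_{O,a}=\sigma(\gamma)(2+2\epsilon V_a)=1+\epsilon J+O(\epsilon/B),\tag{5}$$

where

$$\boxed{J=V_a+BU+B^2K_1-B^3nK_2+B^4nQ_2+B^5n^2Q_1}$$

and $U$ is $Q_a$, $K_a$ or $0$ according to the probe.

The magnitudes of successive coefficients have ratios $B,B,Bn,B,Bn$, and every table entry is an integer of magnitude less than $B/2$. Five divisions with centered remainder therefore recover all six entries from $J$. One of them is $A_X[a,j]$. In particular, the two dimensions that steer attention remain readable.

For a neuron group, the same probe gives $\pi_{O,1}=2+2\epsilon A_V[1,j]$.

**Reading an Output Page:** Take $\mu=0$, and $\pi_V=2e_a$ in the lane of the desired member only. A selected head has score $0$ at $s=n$ and gives that position weight $\frac12$. The main block thus becomes row $a$ of $A_O$. For a neuron it becomes twice that row. In either case, one line contains the page.

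For integers $p$ and $\zeta$, define the fingerprint

$$\phi(x)=\sum_{s=1}^nx_s\zeta^s\bmod p .$$

**Proposition 1 (Random access to the weights).** *For every integer $c\ge1$ there is a constant $C_1$ with the following property. Suppose $\nu\le m\le H^{1/C_1}$ and $L>L_0:=\lceil C_1\nu/\log m\rceil$. Then there are embeddings and $R$ disjoint pages with*

$$Rm\ge\big(1-L_0/L-24/\sqrt H\big)P\tag{6}$$

*for which the following holds. Let $0\le\zeta<p\le2^{m^c}$. Let $\mathrm{page}:\mathbb Z_p\to[R]$ and $\mathrm{dec}:\mathbb Z_p\times\mathcal W^m\to[N]$ have threshold circuits of depth at most $c$ and size at most $m^c$. Then the weights outside the pages can be fixed in $\{0,\pm1\}$ so that, for all page contents $Z_1,\dots,Z_R\in\mathcal W^m$ and every prompt $x$, the output is*

$$\mathrm{dec}\big(\phi(x),Z_{\mathrm{page}(\phi(x))}\big).$$

Appendices A and B give the proof.

## 6 Decoder Construction

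We now fill the pages without recording the prompts. Put $r=\lfloor mb/\log N\rfloor$ and $\delta=m^{-1/8}$. Shift $\mathcal W$ to $\{0,\dots,q-1\}$ and read a page $Z$ as an integer in base $q$. Let $\omega(Z)\in\mathbb Z_N^r$ be its lowest $r$ digits in base $N$. The map $\omega$ is onto because $N^r\le q^m$.

Fix a prime $p\in[2^{m^3},2^{m^3+1}]$. Independently and uniformly, draw $\zeta\in\mathbb F_p$ and two polynomials $f_1,f_2$ over $\mathbb F_p$ of degree less than $r$. Let $\psi(\phi)\in\{0,1\}^r$ be the lowest $r$ bits of $f_2(\phi)$, and define

$$\mathrm{page}(\phi)=f_1(\phi)\bmod R,\qquad\mathrm{dec}(\phi,Z)=\langle\psi(\phi),\omega(Z)\rangle\bmod N,\tag{7}$$

with residues taken in $[R]$ and $[N]$. By Section 3, both maps have circuits as in Proposition 1 for an absolute constant $c$.

**Proposition 2 (Simultaneous solvability).** *Let $\nu$ exceed an absolute constant, $m\ge\nu^8$ and $Rm\le P$. Fix $T\le(1-2\delta)rR$ distinct prompts. With probability at least $1-10\cdot2^{-\nu}$, every labelling of these prompts is produced by (7) for some page contents.*

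Combining the two propositions gives the main result.

**Theorem 3 (Sharp memorization capacity).** *There are absolute constants $C,\theta>0$ such that the following holds whenever $H\ge\nu^C$. Put*

$$\eta=C\left(\frac{\nu}{L\log H}+H^{-\theta}\right).$$

1. *There are embeddings, depending only on the size parameters, with which every dataset satisfying $T\log N\le(1-\eta)\,bP$ is memorized by some weights in $\mathcal W$. These weights can be found in randomized time polynomial in $P,S,N,b$. Any one label can then be changed by rewriting at most $\sqrt H$ weights.*
2. *For any fixed embeddings and any $T$ distinct prompts, at most a fraction $2^{bP-T\log N}$ of the labellings can be memorized.*

The construction also determines what happens above capacity. Fix $N$, a random label $Y\in[N]$ and a loss $\Delta:[N]^2\to[0,1]$. Shannon's distortion-rate function is

$$\mathcal D(\rho)=\min\{\mathbb E\,\Delta(Y,\hat Y):I(Y;\hat Y)\le\rho\}.$$

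**Theorem 4 (Optimal loss at every load).** *Consider architectures and embeddings as in Theorem 3, with $\eta\to0$. Take any $T$ distinct prompts with $bP/T\to\rho\in(0,\infty)$, and label them by independent copies of $Y$. Then*

$$\mathbb E\min_{\text{weights in }\mathcal W}\ \frac1T\sum_{t=1}^T\Delta\big(y_t,\mathrm{output}(x^t)\big)\longrightarrow\mathcal D(\rho).$$

The proofs are in Appendices C, D and E.

## 7 Consequences and Scope

Suppose $H\ge d^{\Omega(1)}$ and $L,S,N,F,q$ are at most polynomial in $d$. Then $\nu=O(\log H)$, so $\eta=O(1/L+d^{-\Omega(1)})$. Provided enough distinct prompts exist, the attention-only capacity as $L,d\to\infty$ is

$$(1-o(1))\,\frac{4bLd^2}{\log_2N}.$$

Prompts may be prefixes of one another. Hence any corpus with this many tokens, whose documents have length at most $S$ and begin with distinct equal-length identifiers, can be recited from those identifiers by greedy decoding.

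The order $1/L$ of the depth term cannot be improved in general. Suppose the embeddings have $w$-bit fixed-point entries, and consider prompts that use only two tokens. The first-layer query, key and value matrices then matter only through their products with at most $S+3$ vectors. Counting those products in place of the matrices gives

$$T\log N\le b(P-3d^2)+O\big(dS(w+\nu)\big).$$

If $F=0$, $2^S\ge bP$ and $S(w+\nu)=o(d)$, a fraction $(3/4-o(1))/L$ is therefore lost.

Appendix B shows that the construction also works with RMS normalization, or with residual streams rounded to $O(\nu)$ bits. The embeddings are designed and have a large dynamic range. The constant $C$ is large, so the theorem gives no numerical guarantee for current models. It makes no claim about what gradient descent finds.

## 8 Conclusion

A deep Transformer with many heads can devote a $1-o(1)$ fraction of its weight bits to arbitrary associations, and attention achieves this without feed-forward blocks. The architecture therefore imposes no universal ceiling of a few bits per weight. The sharp constant at fixed depth or with a bounded number of heads remains open, as does the fraction of this capacity that training can reach.

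## REFERENCES

Z. Allen-Zhu and Y. Li. Physics of language models: Part 3.3, knowledge capacity scaling laws. *ICLR*, 2025.

Anonymous. A probabilistic account of associative memory of a single attention head. Submitted to ICLR 2027, 2026.

P. Barceló, A. Kozachinskiy, A. W. Lin, and V. Podolskii. Logical languages accepted by transformer encoders with hard attention. *ICLR*, 2024.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.

A. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 1984.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

L. Dana, M. S. Pydi, and Y. Chevaleyre. Memorization in attention-only transformers. arXiv:2411.10115, 2024.

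M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. *ICALP*, 2008.

N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.

W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 2002.

R. Huben and V. Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv preprint, 2023.

T. Kajitsuka and I. Sato. On the optimal memorization capacity of transformers. *ICLR*, 2025.

R. Karp and M. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 1987.

J. Kim, M. Kim, and B. Mozafari. Provable memorization capacity of transformers. *ICLR*, 2023.

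J. H. Kim and J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *JCSS*, 1998.

W. Krauth and M. Mézard. Storage capacity of memory networks with binary couplings. *J. Physique*, 1989.

S. Mahdavi, R. Liao, and C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. *ICLR*, 2024.

J. Morris et al. How much do language models memorize? arXiv:2505.24832, 2025.

E. Nichani, J. Lee, and A. Bietti. Understanding factual recall in transformers via associative memories. *ICLR*, 2025.

E. Porat. An optimal Bloom filter replacement based on matrix solving. *CSR*, 2009.

G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

## A Proof of Proposition 1

Implicit constants in this appendix may depend on $c$. Since $m\ge\nu\ge\log H\ge C_1\log m$, taking $C_1$ large makes $m,\nu,d,B$ as large as needed.

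We first describe an *ideal run*, in which each softmax is restricted to a specified set of positions. We verify that every omitted position scores at least $B$ below a retained one. Appendix B removes the restriction. Unspecified weights are zero. Every position $n\ge1$ runs the same program on its own prefix, whether or not that prefix is stored.

### A.1 Embeddings and Switches

Set $z_0=0$. Causality and the absence of biases keep it zero.

Embeddings occupy only control coordinates. A token is embedded by its binary code. For $s\ge1$, the vector $\mathrm{pos}_s$ contains, in separate coordinates:

- the binary code of $s$, and the numbers $Ms$, $Ms^2/2$ and $1/(s+1)$;
- all half-integers of magnitude up to the $m^{O(1)}$ bound on our circuit sizes;
- all powers of two from $\epsilon$ to $B^6$;
- the numbers $m^k\epsilon$ and $(um^k-\frac12)\epsilon$, for $1\le u<m$ and $0\le k<k_0:=\lceil\log_m(2B^{19})\rceil$.

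Let $\ell$ be a linear form with coefficients in $\{0,\pm1\}$. A *switch* is a head with scalar query $\ell(z_n)$ and scalar key $Ms$. It attends to $n$ if $\ell(z_n)\ge\epsilon/4$, and to $0$ if $\ell(z_n)\le-\epsilon/4$. In both cases the score gap is at least $M\epsilon/4\ge B$. When on, it adds up to $d_h$ chosen coordinates of $z_n$, with chosen signs, to chosen coordinates. When off, it adds zero.

A switch evaluates a threshold gate by copying the constant $1$ to a fresh coordinate. A constant-depth circuit of size $m^{O(1)}$ thus takes $O(1)$ layers, with $m^{O(1)}$ heads and control coordinates.

### A.2 Fingerprint

Position $s$ computes the bits of $x_s\zeta^s\bmod p$. Its circuit multiplies $x_s$ by those hard-wired numbers $\zeta^{2^i}\bmod p$ that the bits of $s$ select.

Let $c_i\in\{0,\dots,n\}$ count the positions $1\le s\le n$ whose result has bit $i$ equal to one. A head with zero scores computes $c_i/(n+1)$.

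In the next layer, use the query $(c_i,1)/(n+1)$ and the key $(Ms,-Ms^2/2)$. The score is

$$\frac{M}{2(n+1)}\big(c_i^2-(s-c_i)^2\big).$$

It selects $s=c_i$ with gap at least $B$. Using one such head per bit of the position code, we obtain $c_i$ in binary. This includes the case $c_i=0$. A circuit now computes $\sum_i2^ic_i\bmod p=\phi(x_1,\dots,x_n)$.

### A.3 Storing and Loading a Line

A *word* is a multiple of $\epsilon$ in $[-B^6,B^6)$. We represent $-B^6+\epsilon I$ by the bits of $I$. Number the lines of the main block and ports from $0$ to $w_0-1$. Then $w_0\le d/m-16d_h\le Gd_h$.

**Lemma 5.** *Given a line number in binary, each of the following takes $O(\nu/\log m)$ layers, $2d_h$ fresh scratch lines and $m^{O(1)}$ control coordinates.*

- *Store: add $m$ words, given in binary, to that line.*
- *Load: if each entry of that line is within $\epsilon/4$ of a word, compute those words in binary.*

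*Proof.* Call the $w_0$ lines level $0$. Take scratch levels with $w_1=d_h$ and $w_{k+1}=\lceil w_k/G\rceil$ lines, stopping at a single line. Since $G\ge m\ge4$, there are $O(\nu/\log m)$ scratch levels, with at most $2d_h$ lines in total.

Starting from the line number $j_0$, write $j_k=g_kw_{k+1}+j_{k+1}$, where $0\le j_{k+1}<w_{k+1}$ and $0\le g_k<G$. Circuits compute each pair $(g_k,j_{k+1})$ in $O(1)$ layers.

Cut level $k$ into segments of $w_{k+1}$ lines, the last possibly shorter. For each segment $g$ and lane $i$, use a switch whose form is $\frac12$ minus the Hamming distance between the codes of $g$ and $g_k$. It copies lane $i$ of segment $g$ to lane $i$ of level $k+1$. This takes at most $Gm\le H$ heads, each moving at most $d_h$ coordinates. Repeating it brings line $j_0$ to the last level. Running the copies in the opposite direction adds the last level to line $j_0$, and adds zero to every other line of level $0$.

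For a store, first create the words in the last level. One switch per lane adds $-B^6$, and one switch per bit adds $2^k\epsilon$ when that bit is one.

For a load, add $B^6$ to each entry of the last level. An entry becomes $y=\epsilon(I+\xi)$, with $I$ an integer, $0\le I<m^{k_0}$ and $|\xi|\le\frac14$. For $k=k_0-1,\dots,0$, use one layer of switches with forms

$$y-(um^k-\tfrac12)\epsilon,\qquad1\le u<m.$$

Every form has magnitude at least $\epsilon/4$. Each switch that is on sets a fresh bit and subtracts $m^k\epsilon$ from $y$, which uses two value dimensions. By induction, the number of switches that are on equals digit $k$ of $I$ in base $m$, and the layer removes that digit. A circuit converts the recorded digits to binary. ∎

### A.4 Score Gap in the Storage Layers

In the ideal run, restrict selected heads to $\{0,n\}$ and all other storage heads to $\{0\}$. The ports $\pi_Q,\pi_K,\pi_V$ never change in these layers.

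We check inductively that unselected neurons are off and that $\|\mu\|_1\le4qd^2$ at every position. Initially $\|\mu\|_1\le2\epsilon$. The selected group sees the unmodified probe, and each of its $m$ members has an output with $\|v\|_1\le3$. Together they add at most $3mqD$ to $\|\mu\|_1$, which preserves the bound. Every table $A$ therefore satisfies

$$\|A\mu\|_1\le4q^2d^3.$$

An unselected neuron has preactivation at most $4q^2d^3+2-B^2<0$. This completes the induction.

Now expand the score using (2), with $\pi_Q$ and $\lambda$ taken at position $n$ and $\pi_K$ at position $s\ge1$. Its difference from (4) is

$$\sum_{a\ge3}\pi_{Q,a}\pi_{K,a}+\langle A_Q\mu_n,W_Kz_s\rangle+\langle\pi_Q+\lambda e_2,A_K\mu_s\rangle .$$

The entries of $W_Kz_s$ and of $\pi_Q+\lambda e_2$ have magnitude at most $2B^5S^2$. Since $B\ge(dqS)^4$, the difference has magnitude at most

$$B^2+16q^2d^3S^2B^5\le B^6/2 .$$

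Position $0$ has score $0$. For an unselected head, $\lambda\le-B^2$, so every $s\ge1$ scores at most $-B^6/2$. For a selected head, $\lambda=0$, so every $0<s<n$ scores at most $-B^7/2$. The required gaps hold, and the calculations of Section 5.2 describe the ideal run.

### A.5 Assembly

First compute $\phi$ and $\mathrm{page}(\phi)$. Number the pages lexicographically within each type. A circuit of comparisons and divisions then finds the group name, the probe and the line to be loaded. Switches write the name and its complement at amplitude $B^2$.

A probe consists of words and needs at most seven stores: four for (3), one for $\mu$, one for $\pi_V$, and one for the optional entry $B$. Stores that are not needed add zero.

Next apply $L-L_0$ storage layers and one load. By (5) and the exact formulas for the other probes, the hypothesis of the load is satisfied. These eight transfers fit in the $16d_h$ scratch lines.

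Circuits recover the page and evaluate $\mathrm{dec}$. They write the bits of the label and their complements into fixed control coordinates. Let $u_y$ carry the corresponding pattern for $y$ and be zero elsewhere. The correct logit then exceeds all others by at least $1$.

The program uses $m^{O(1)}\le\sqrt H$ control coordinates and $O(\nu/\log m)\le L_0$ non-storage layers, for large $C_1$. Padding with zero layers makes the page locations independent of the circuits. Finally,

$$Rm=(L-L_0)\,D\,\big(4Gmd_h+2m\lfloor F/m\rfloor\big)\ge(L-L_0)\,D\,(4d+2F-6md_h).$$

Together with $md_h\le d/\sqrt H$ and the bound on $D$, this gives (6).

## B Robust Decoding

All ideal residual coordinates have magnitude at most $B^{16}$. At an ideal state, the omitted positions of any head have total softmax mass at most $Se^{-B}$. The true and restricted sublayers therefore differ there by at most $B^{O(1)}e^{-B}$ in the supremum norm.

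Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence every true sublayer is $B^{O(1)}$-Lipschitz on states bounded by $2B^{16}$. By induction over the $2L$ sublayers, the true run stays within

$$B^{O(L)}e^{-B}\le1/B$$

of the ideal run, where we used $L\le B^{1/4}$. Each logit changes by at most $2\nu/B<\frac12$, so the output is unchanged. This completes the proof of Proposition 1. ∎

**Rounding:** Suppose the residual stream is rounded to multiples of $\epsilon^2$ at the input and after each sublayer. An update that is ideally on this grid is then reproduced exactly, because its softmax error is below $\epsilon^2/2$. Off-grid values arise only from $1/(s+1)$, the prefix averages and the selected head group. They acquire errors of at most $\epsilon^2$, which the gaps in A.2 and A.4 and the tolerance in Lemma 5 absorb.

**Normalization:** Put a constant $\Lambda$ in one unused control coordinate at every position, including $0$. RMS normalization with gain $\Lambda/\sqrt d$ is the map $z\mapsto\Lambda z/\|z\|_2$. As $\Lambda\to\infty$, it tends to the identity on the other coordinates, uniformly on bounded sets. There are finitely many weight settings and prompts, so a single finite $\Lambda$ preserves all the outputs above when each sublayer input is normalized.

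## C Proof of Proposition 2

The hypotheses give $m^{3/4}\le r\le m^2$ and $T,R\le bP\le B$.

**Distinct Fingerprints:** Tokens are nonzero modulo $p$, so distinct prompts define distinct polynomials in $\zeta$ of degree at most $S$. A collision has probability at most $T^2S/p\le2^{-\nu}$. Condition on there being none.

**Balanced Pages:** The number of prompts sent to a page is a sum of $r$-wise independent indicators. Its mean is at most $T/R+T/p\le(1-2\delta)r+1$. Apply (1) with $k=10\nu\le r$ and $a=\delta r/2$. The base of the power is at most

$$\frac{80\nu}{\delta^2r}\le80m^{-3/8}\le\frac12 .$$

Thus every page receives at most $(1-\delta)r$ prompts, except with probability $8R\,2^{-5\nu}\le8\cdot2^{-\nu}$. Condition also on such an $f_1$.

**Full Rank:** The vectors $\psi(\phi(x^t))$ within one page are independent. Each is within total variation distance $2^r/p$ of uniform on $\{0,1\}^r$.

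Over any field, a $j$-dimensional subspace contains at most $2^j$ zero-one vectors, because some $j$ coordinates determine its elements. So at most $(1-\delta)r$ uniform vectors are linearly dependent modulo a given prime with probability at most $2^{-\delta r}$. The number $N$ has at most $\nu$ prime factors. Since $\delta r\ge\nu^5$, a union bound over pages and primes gives failure probability at most

$$R\big(\nu2^{-\delta r}+r2^r/p\big)\le2^{-\nu}.$$

Outside these events, the coefficient matrix of each page has full row rank modulo every prime dividing $N$. It therefore has an invertible maximal minor modulo each corresponding prime power. By the Chinese remainder theorem, the equations

$$\langle\psi(\phi(x^t)),\omega\rangle\equiv y_t\pmod N$$

for that page are solvable for all labels. Every solution equals $\omega(Z)$ for some page content $Z$. ∎

## D Memorization Theorem

*Proof of Theorem 3.* Fix $c$ large enough for the circuits in (7) and in Appendix E, and take $m=\lfloor H^{1/C_1}\rfloor$. For $C\ge8C_1$ we have $m\ge\nu^8$ and $\log m\ge(\log H)/(2C_1)$. We may assume $\eta<1$, which gives $L>L_0$ when $C$ is large.

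Propositions 1 and 2 memorize every dataset with $T\le(1-2\delta)rR$. Since $r\log N\ge(1-1/r)mb$ and $1/r\le\delta$, inequality (6) yields

$$(1-2\delta)\,rR\log N\ge\Big(1-3\delta-\frac{L_0}{L}-\frac{24}{\sqrt H}\Big)bP\ge(1-\eta)\,bP,$$

with $\theta=1/(8C_1)$ and $C$ large.

Sampling the prime and the hash functions, building the circuits and solving the modular systems take randomized polynomial time. The event in Proposition 2 does not involve the labels. Changing one label therefore requires solving only its own page again, which rewrites at most $m\le\sqrt H$ weights. This proves part 1.

For part 2, there are $2^{bP}$ weight settings. Each produces one of the $N^T$ labellings. ∎

## E Loss Above Capacity

*Proof of Theorem 4.* We use two facts from Cover & Thomas (2006, Sections 10.4 and 10.6).

- Any fixed list of at most $2^{T\rho}$ strings approximates $T$ independent copies of $Y$ with expected average loss at least $\mathcal D(\rho)$.
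- Fix a pair $(Y,\hat Y)$ and $\xi>0$. With probability tending to one as $k\to\infty$, a string of $k$ independent copies of $Y$ is *typical* in the following sense. An independent i.i.d. string with the law of $\hat Y$ has average loss at most $\mathbb E\Delta(Y,\hat Y)+\xi$ against it with probability at least $2^{-k(I(Y;\hat Y)+\xi)}$.

The function $\mathcal D$ is convex, hence continuous on $(0,\infty)$. The first fact, applied to the outputs of the $2^{bP}$ weight settings, gives the lower bound.

For the upper bound, choose $\rho',\xi>0$ with $\rho'+\xi<\rho$, and a pair $(Y,\hat Y)$ attaining $\mathcal D(\rho')$. Keep the fingerprint and the page map of Section 6. Choose a prime $p'\in(pq^m,2pq^m]$ and a random polynomial $f_3$ over $\mathbb F_{p'}$ of degree less than $m^3$. Let $\chi$ map consecutive intervals of $\{0,\dots,p'-1\}$ to the labels, in proportions within $1/p'$ of the law of $\hat Y$. Reading $Z$ as an integer, set

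$$\mathrm{dec}(\phi,Z)=\chi\big(f_3(\phi+pZ)\big).$$

Proposition 1 applies to this decoder.

With probability $1-o(1)$ the fingerprints are distinct. By (6), the mean page load is $(1+o(1))mb/\rho$, which tends to infinity. By Chebyshev's inequality, a given page has load $k=(1+o(1))mb/\rho$ with probability $1-o(1)$. Its labels are then typical with probability $1-o(1)$.

For such a page, each of the $2^{mb}$ contents produces a string of $k$ outputs. Since $2k\le m^3$, these strings are pairwise independent and each has independent entries. The rounding in $\chi$ reduces the probability of any string by a factor of at most $1+o(1)$. The expected number of contents with average loss at most $\mathcal D(\rho')+\xi$ is therefore at least

$$(1-o(1))\,2^{mb-k(\rho'+\xi)}\longrightarrow\infty .$$

By pairwise independence and Chebyshev's inequality, such a content exists with probability $1-o(1)$.

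In expectation, these successful pages contain a $1-o(1)$ fraction of the prompts. All other prompts have loss at most one. The expected minimum loss is thus at most $\mathcal D(\rho')+\xi+o(1)$. Letting $\xi\to0$ and $\rho'\to\rho$ completes the proof. ∎

**Table 1:** Memorization results and their distance from the counting bound.

| Work | Model | Data | Guarantee |
|---|---|---|---|
| Anonymous (2026) | One head, real weights | Independent spherical vectors | $\Omega(d_h^2/\log d_h)$ associations |
| Nichani et al. (2025) | One layer, optional feed-forward block | Subject-relation facts | Optimal up to logarithmic factors |
| Kajitsuka & Sato (2025) | Narrow Transformer with deep feed-forward blocks | Separated sequences | Optimal up to logarithmic factors |
| Harel et al. (2024) | Binary threshold network with chosen widths | Arbitrary binary data | Optimal leading constant |
| **This paper** | Causal softmax Transformer, with or without feed-forward blocks | Arbitrary distinct prompts | $(1-o(1))\,bP$ bits, optimal leading constant |
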